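# Learning Multi-State Hidden Markov Models on Large Balanced Alphabets from Non-Consecutive Correlations: An Exact Threshold for Noisy Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

How long must a record be before the transition matrix of a *hidden Markov model* (HMM) can be learned at all, if the sensor is unknown and a typical symbol is seen only a bounded number of times? We study this question for a fixed but arbitrary number of states, an ergodic chain that need not be reversible, full-rank parameters, and $Y\to\infty$ symbols of equal marginal probability. The lagged pair correlations define an explicit constant $\kappa$. If the sample size $N$ satisfies $N/Y\to c>1/\kappa$, a single-sweep method of moments detects the hidden chain in time $O(N^{1+\eta})$, for any $\eta>0$. Under a generic non-lumpability condition, it also estimates the entire transition matrix at rate $N^{-1/2}$. For every such chain, and for sufficiently noisy sensors drawn from a truncated Gaussian ensemble, both tasks are impossible when $c<1/\kappa$. For general ensembles of positive sensors, we prove a matching low-degree lower bound that covers correlations of order up to a constant times $Y$.

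## 1. Introduction

An HMM consists of a Markov chain $x_k\in\{1,\dots,X\}$ and observations $y_k\in\{1,\dots,Y\}$ that are independent given the chain. Its parameters are

$$[P]_{ij}=\Pr[x_{k+1}=j\mid x_k=i],\qquad [B]_{iv}=\Pr[y_k=v\mid x_k=i].$$

Methods of moments estimate these parameters quickly and without local search, but they discard information. Mattila et al. (2020) proposed to recover some of it by including the non-consecutive correlations $\Pr[y_k,y_{k+\tau}]$, $\tau\le\bar\tau$. They proved consistency and observed gains in accuracy. The question behind their work is whether such a method can compete with procedures that use the full likelihood.

We consider this question where data are scarcest. The alphabet is large, $B$ is unknown, and $N$ is proportional to $Y$. Almost every entry of an empirical moment matrix is then zero, and neglected information can decide whether anything is learned at all.

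We weight each lag by a matrix and multiply the resulting moment matrices along walks that avoid reusing data. This yields one informative function of the observations. Lagged triplets then turn that function into enough functions to identify $P$, including directions in which the sensor is arbitrarily weak.

### 1.1. Main Results and Outline

Our results assume an ergodic chain, full-rank parameters and equally likely symbols (Assumptions 1 and 2). With $\kappa$ defined in (3), they are as follows:

- Above $N=Y/\kappa$, a single-sweep algorithm detects the chain in almost linear time, without knowing $P$ or $B$. If the model cannot be lumped (Assumption 3), it estimates all of $P$ at rate $N^{-1/2}$ (Theorem 1).
- Below $N=Y/\kappa$, for every $P$ and sufficiently noisy truncated Gaussian sensors, no procedure does either (Theorem 2).
- Below $N=Y/\kappa$, for general ensembles of positive sensors, no correlation statistic of order at most $\delta Y$ moves by more than a bounded number of null standard deviations (Theorem 3).
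- For noisy, well-conditioned sensors, learning from independent short windows can require more samples, by a factor of the order of the chain's time-constant (Proposition 1).

Section 2 formulates the problem and Section 3 defines $\kappa$. Section 4 presents the algorithm, Section 5 the lower bounds, and Section 6 related work. All proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix, $\dagger$ for the pseudo-inverse, and $\circ$ for the elementwise product. A *feature* is a vector $f\in\mathbb R^Y$, viewed as a function of a symbol. For features, $\langle f,g\rangle=f^Tg/Y$ and $\|f\|^2=\langle f,f\rangle$. A feature is *centered* if $\mathbb 1^Tf=0$. Its *response* is the vector $Bf$ of its conditional means. Constants $C$ do not depend on $Y$.

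### 2.2. Hidden Markov Models

The chain is stationary with distribution $\pi$, and $P^*$ is its time reversal. We fix $X\ge2$ and $P$, put $d=X-1$, and let $Y\to\infty$ with $N/Y\to c\in(0,\infty)$.

Choose $\phi:\{1,\dots,X\}\to\mathbb R^d$ with mean zero and identity covariance under $\pi$. When all symbols are equally likely, expansion in the orthonormal basis $(1,\phi)$ gives

$$[P]_{ij}=\pi_j\big(1+\phi(i)^TA\phi(j)\big),\qquad [B]_{iv}=\frac{1+b_v^T\phi(i)}{Y}.\tag{1}$$

Here $A=\mathbb E[\phi(x_0)\phi(x_1)^T]$ and $b_v=\mathbb E[\phi(x_0)\mid y_0=v]$. The strength of the sensor is described by

$$\Gamma_Y=\frac1Y\sum_v b_vb_v^T.$$

Note that $\sum_vb_v=0$, $\|A\|\le1$ and $\Gamma_Y\preceq I$. Moreover, $[B]_{iv}\le\beta/Y$ with $\beta=1/\min_i\pi_i$.

### 2.3. Problem Formulation

**Problem 1.** Given $y_1,\dots,y_N$ and the dimensions $X,Y$, distinguish the HMM from the *null model* of independent uniform symbols, and estimate $P$ up to a relabeling of the states.

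**Assumption 1.** $P$ is irreducible, aperiodic and invertible.

**Assumption 2.** $\pi^TB=\mathbb 1^T/Y$, and $\Gamma_Y\to\Gamma\succ0$.

The first part of Assumption 2 says that marginal frequencies reveal nothing about the states. It is the analogue of equal expected degrees in community detection. The vectors $b_v$ are otherwise arbitrary and need not form clusters.

Define the stochastic matrix $[Q]_{ij}=\pi_j(1+\phi(i)^T\Gamma\phi(j))$. It is the limiting probability of emitting a symbol from state $i$ and then drawing state $j$ from the posterior. A partition of the states is *lumpable* for a matrix if that matrix preserves the space of functions that are constant on its cells.

**Assumption 3.** No partition into $2,\dots,X-1$ cells is lumpable for all three of $P$, $P^*$ and $Q$.

This holds for every sensor if $P$ has no nontrivial lumping. For any given $P$ it holds for almost every $\Gamma$, because a lumping forces $\Gamma$ to preserve one of finitely many proper nonzero subspaces.

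## 3. Moments in Large-Alphabet HMMs

Let $[M_2(\tau)]_{uv}=\Pr[y_k=u,y_{k+\tau}=v]$. For $\tau\ge1$ put $A_\tau=A^\tau$ and $A_{-\tau}=(A^\tau)^T$, and define

$$K_\tau=\Gamma^{1/2}A_\tau\Gamma^{1/2}.$$

Let $U$ be the $Y\times d$ matrix with rows $Y^{-1/2}b_v^T\Gamma_Y^{-1/2}$. Then $U^TU=I$, and (1) gives

$$Y M_2(\tau)-\mathbb 1\mathbb 1^T/Y=U\,\Gamma_Y^{1/2}A_\tau\Gamma_Y^{1/2}\,U^T.\tag{2}$$

Thus $K_\tau$ is the limit of the centered, rescaled lag-$\tau$ moment matrix, written in an orthonormal basis. The quantities that govern learning are

$$\kappa_{\bar\tau}=\Big\|\sum_{0<|\tau|\le\bar\tau}K_\tau\otimes K_\tau\Big\|,\qquad \kappa=\kappa_\infty.\tag{3}$$

Equivalently, $\kappa$ is the norm of the self-adjoint map $\mathcal K(Z)=\sum_{\tau\ne0}K_\tau ZK_\tau^T$ with respect to $\|\cdot\|_F$.

For a sequence of lags $\boldsymbol\tau=(\tau_1,\dots,\tau_j)$, write $K_{\boldsymbol\tau}=K_{\tau_1}\cdots K_{\tau_j}$. Expanding the $j$th power of the operator in (3) gives

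$$\kappa_{\bar\tau}^j\le\sum_{0<|\tau_i|\le\bar\tau}\|K_{\boldsymbol\tau}\|_F^2\le d\,\kappa_{\bar\tau}^j.\tag{4}$$

The left bound is the triangle inequality. The right bound follows by applying that power to $I$ and taking the trace.

## 4. Learning from Non-Consecutive Pairs and Triplets

### 4.1. Estimating the Transition Matrix

The user supplies a number of lags $\bar\tau$, a margin $\gamma>0$ and an exponent $\eta>0$. Put $\Lambda_0=1+\gamma/2$, let $\ell$ be the least even integer with $\Lambda_0^\ell\ge Y^2$, and set

$$L=\lceil\log^3Y\rceil,\quad \theta=\Lambda_0^{-1/10},\quad q=\lfloor\tfrac\eta2\log_2Y\rfloor,\quad r=\lfloor(1-\theta)q\rfloor.$$

Cut the first fraction $\Lambda_0/(1+\gamma)$ of the record into $n$ *blocks* of length $L+\bar\tau$, with $n$ a multiple of $q$. Cut the remainder into $X+1$ equal *batches*. Discard $\lceil\log^2Y\rceil$ observations between successive pieces.

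Give each block one of $q$ colors, using each color equally often. Call a sequence of blocks $(a_1,\dots,a_\ell)$ *admissible* if its colors are distinct within each index window $\{jr+1,\dots,jr+r+1\}$, $j\ge0$.

**Step 1. Generating Candidate Features.** Let $e(v)\in\mathbb R^Y$ be the indicator vector of $v$ minus $\mathbb 1/Y$. Let $\Pi$ be the set of ordered pairs $(s,t)$ of positions in a block with $0<|t-s|\le\bar\tau$ and $\min(s,t)\le L$. Each lag occurs exactly $L$ times in $\Pi$. For $d\times d$ weights with $\|W_\tau\|\le1$ and $W_{-\tau}=W_\tau^T$, define

$$G_a=\sum_{(s,t)\in\Pi}W_{t-s}\otimes e(y_{a,s})e(y_{a,t})^T,\qquad S=\sum_{\text{admissible}}G_{a_1}\cdots G_{a_\ell}.\tag{5}$$

For each $W$ in a net of mesh $\log^{-2}Y$, compute $Sz$ for a standard Gaussian vector $z\in\mathbb R^d\otimes\mathbb R^Y$. The result consists of $d$ centered features. The nonzero ones, normalized to $\|f\|=1$, are the candidates.

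**Step 2. Selecting a Feature.** On a batch, define

$$[T_{\tau,\tau'}(f,g)]_v=\frac Y{N'}\sum_k \mathrm I\{y_k=v\}\,f(y_{k-\tau})\,g(y_{k+\tau'}),\tag{6}$$

where $k$ ranges over the $N'$ times more than $X$ steps from the ends of the batch. Score a candidate $f$ by the inner product of the two copies of $T_{1,1}(\mathbb 1,f)$ computed on the first two batches. Let $\hat f$ have the largest score. Reject the null model if this score exceeds $N^{-1/4}$.

**Step 3. Propagating the Feature.** Start with the list $\{\mathbb 1,\hat f\}$. On each of the next $X-2$ batches, append $T_{\tau,\tau'}(f,g)$ for all previously listed $f,g$ and all $1\le\tau,\tau'\le X$.

**Step 4. Reconstructing $P$.** Stack the listed features into a vector $F(v)$ with first coordinate $1$. Let $O$ have columns $\mathbb E[F(y_k)\mid x_k=i]$, and put $O_+=OP^T$ and $O_-=O(P^*)^T$. For a standard Gaussian vector $\zeta$, estimate on the last batch

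$$\begin{aligned}
H_1&=\mathbb E[F(y_{k+1})F(y_{k-1})^T]=O_+\operatorname{diag}(\pi)O_-^T,\\
H_2&=\mathbb E[F(y_{k+1})F(y_{k-1})^T\,\zeta^TF(y_k)]=O_+\operatorname{diag}(O^T\zeta)\operatorname{diag}(\pi)O_-^T,\\
H_3&=\mathbb E[F(y_{k+1})F(y_k)^T]=O_+\operatorname{diag}(\pi)O^T.
\end{aligned}$$

If $O$ has rank $X$, then $H_2H_1^\dagger=O_+\operatorname{diag}(O^T\zeta)O_+^\dagger$. The eigenvectors for its $X$ eigenvalues of largest modulus, scaled to have first coordinate $1$, give $O_+$. Next, $O_+^\dagger H_3=\operatorname{diag}(\pi)O^T$ gives $\pi$ and $O$. Finally, $P^T=O^\dagger O_+$.

The estimate $\hat P$ is obtained by applying these operations to the empirical moments, with $H_1$ truncated to rank $X$.

### 4.2. Analysis of the Proposed Algorithm

#### 4.2.1. Computational Cost

The sum of the $G_a$ of one color is determined by that color's lagged pair counts. It can be applied to a vector in $O(N)$ operations. Hence $Sz$ can be computed by dynamic programming over the last color and the set of colors used in the current window, at cost $O(\ell q^22^qN)$.

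The net has polylogarithmic size, and the list in Step 3 has bounded size. The algorithm therefore reads the record once and uses $O(N^{1+\eta})$ arithmetic operations.

#### 4.2.2. Consistency

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $c\kappa>1$. Choose $\bar\tau$ and $\gamma>0$ with $c\kappa_{\bar\tau}>1+\gamma$, and any $\eta>0$. Then:*

*(a) Both error probabilities of the test in Step 2 tend to zero.*

*(b) The selected feature is informative: $1/|B\hat f|=O_P(1)$.*

*(c) If Assumption 3 also holds, then $\|\hat P-P\|=O_P(N^{-1/2})$ after a relabeling of the states.*

Only the largest eigenvalue of $\mathcal K$ enters the hypothesis, yet (c) recovers every entry of $P$. Small singular values of $P$ and $\Gamma$ affect the constant in the rate, but impose no further condition on $c$.

#### 4.2.3. Choice of Number of Lags

Let $\lambda_2$ be an eigenvalue of $P$ of second largest modulus. For every $\lambda\in(|\lambda_2|,1)$,

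$$0\le\kappa-\kappa_{\bar\tau}\le2\sum_{\tau>\bar\tau}\|K_\tau\|^2=O(\lambda^{2\bar\tau}).$$

Finitely many lags therefore suffice at every $c>1/\kappa$. Taking $j=1$ in (4) also gives

$$\kappa\ge\frac{2\lambda_{\min}(\Gamma)^2}{d}\cdot\frac{|\lambda_2|^2}{1-|\lambda_2|^2}.\tag{7}$$

Thus a long time-constant lowers the required number of samples per symbol, provided enough lags are used.

## 5. Limits of Learning

For the lower bounds we draw the sensor at random. Let $\nu$ be a compactly supported law on $\mathbb R^d$ with mean zero and identity covariance. Require that $1+\xi^T\Gamma^{1/2}\phi(i)>0$ for every state $i$ and every $\xi$ in the support.

Draw $\xi_1,\dots,\xi_Y$ independently from $\nu$. Condition on the event $\mathcal G$ that their mean $\bar\xi$ and their second-moment matrix are within $Y^{-1/3}$ of $0$ and $I$, respectively. This event has probability $1-o(1)$. The *$(\Gamma,\nu)$-sensor* is given by

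$$b_v=\Gamma^{1/2}(\xi_v-\bar\xi).$$

Every sequence of such sensors satisfies Assumption 2.

Let $\nu_\varepsilon$ be the standard Gaussian law conditioned on the ball of radius $\varepsilon^{-1/4}$ and rescaled to have identity covariance. For $t\in[0,1)$, let $P_t=(1-t)P+t\mathbb 1\pi^T$.

**Theorem 2.** *Let $P$ satisfy Assumption 1 and let $\Gamma_0\succ0$. There is $\varepsilon_0>0$ such that the following holds for every $\varepsilon\in(0,\varepsilon_0]$, the $(\varepsilon^2\Gamma_0,\nu_\varepsilon)$-sensor, and every $c$ with $c\kappa<1$:*

*(a) No test against the null model has both error probabilities tending to zero.*

*(b) Every data-dependent centered feature with $\|f\|=1$ satisfies $Bf\to0$ in probability.*

*(c) Any estimator is consistent, up to relabeling, for at most finitely many of the matrices $P_t$.*

Here $\varepsilon$ is fixed as $Y\to\infty$, and $\varepsilon_0$ does not depend on $c$. Under Assumption 3, Theorems 1 and 2 therefore locate the threshold exactly. For $c>1/\kappa$, one estimator is $\sqrt N$-consistent for all $P_t$ with $t$ small. For $c<1/\kappa$, no estimator, maximum likelihood included, is consistent on any interval of $t$.

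For other noise levels and ensembles, we show that raising the order of the correlations does not move the threshold.

**Theorem 3.** *Let $P$ satisfy Assumption 1, take any $(\Gamma,\nu)$-sensor with $\Gamma\succ0$, and let $c\kappa<1$. There are $\delta,C>0$ such that, for large $Y$, every sum $Z$ of functions of at most $\delta Y$ observations each satisfies*

$$|\mathbb EZ-\mathbb E_0Z|\le C\sqrt{\operatorname{Var}_0Z}.$$

*The subscript $0$ denotes the null model.*

Spectral methods are often analyzed for independent windows of consecutive observations. Such windows can be much less informative than one record.

**Proposition 1.** *Fix $w\ge2$ and let $\nu$ be uniform on $\{\pm1\}^d$. Suppose that $\|\Gamma\|$ is below a positive constant depending only on $\pi$ and $w$, and that $cw^2\|\Gamma\|^2<1$. Given $N$ independent stationary windows of length $w$ from the same $(\Gamma,\nu)$-sensor, no test against the null model has both error probabilities tending to zero.*

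For $\Gamma=\varepsilon^2I$, at least $Y/(w^2\varepsilon^4)$ windows are thus needed asymptotically. By (7), the threshold length for one record is smaller by a factor of at least $2|\lambda_2|^2/\big(dw^2(1-|\lambda_2|^2)\big)$.

## 6. Related Work

Step 4 is the spectral construction of Chang (1996), in the form given by Anandkumar et al. (2012); see also Hsu et al. (2012). Mattila et al. (2020) add lags to such methods for a fixed alphabet.

The closest published result we know of is due to Huang et al. (2018). They show that order $Y$ observations are necessary and sufficient for symmetric two-state HMMs, with unmatched constants. Their upper bound allows unequal symbol frequencies, which ours does not. Their result for higher rank requires a positive semidefinite moment matrix, and they point out that HMMs need not have one. Sanders et al. (2020) treat block Markov chains, in which the symbol determines the hidden class, for $N/Y\to\infty$.

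The condition $c\kappa>1$ is of the type introduced by Kesten & Stigum (1966). Its role in community detection was predicted by Decelle et al. (2011) and established by Massoulié (2014), Mossel et al. (2015; 2018) and Abbe & Sandon (2018). Fernandez V et al. (2026) treat non-uniform hypergraphs.

Liu et al. (2021) use matrix-weighted non-backtracking walks for sparse models with finitely many labels and known parameters. They obtain detection and weak recovery in polynomial time, and the form of (3) parallels their criterion. Theorem 1 concerns one dependent record, unknown parameters and unclustered sensors, and its conclusion is consistent parameter estimation.

Several of our techniques come from this literature. Step 1 builds on the self-avoiding-walk estimators of Hopkins & Steurer (2017) and on color coding (Alon et al., 1995). Theorem 2 uses the reduction to a tree of Mossel et al. (2015), the large-degree strategy of Sly (2011), and a truncated second moment as in Coja-Oghlan et al. (2018). The argument needed here is the matrix-valued contraction in Appendix D, which covers every chain. Theorem 3 uses the low-degree method; see Kunisky et al. (2019).

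## 7. Conclusion

For full-rank, non-lumpable HMMs on large balanced alphabets, lagged pairs and triplets recover the transition matrix from one sweep once $N/Y$ exceeds $1/\kappa$. For sufficiently noisy truncated Gaussian sensors, no method needs fewer samples to leading order.

The results are asymptotic, and the constants in the running time are large. We do not treat $c\kappa=1$ or unequal symbol frequencies. For general sensors, Theorem 3 leaves open whether an unrestricted procedure succeeds below the threshold.

## A. The Weighted Walk Matrix

Auxiliary notation is local to each appendix. The chain mixes geometrically, so replacing the blocks and batches by independent stationary stretches changes their joint law by $o(1)$ in total variation. We make this replacement in Appendices A and B.

In this appendix, $K_\tau$ is computed with $\Gamma_Y$, and $W$ is a net point within $\log^{-2}Y$ of $K$.

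**Lemma 1.** *Under the hypotheses of Theorem 1, there are a deterministic unit vector $h\in\mathbb R^d\otimes\operatorname{range}(U)$ and a number $\omega>0$ such that $h^TSh/\omega\to1$ in probability and $\mathbb E\|S\|_F^2\le C\omega^2$.*

### A.1. The Signal

By (2),

$$\mathbb EG_a=\frac LY(I\otimes U)\Big(\sum_\tau W_\tau\otimes K_\tau\Big)(I\otimes U)^T.$$

The middle matrix is symmetric. Let $\kappa_0$ be its norm, and let $h_0$ be a unit eigenvector with eigenvalue $\pm\kappa_0$. Put $h=(I\otimes U)h_0$. Its entries are $O(Y^{-1/2})$, and its $d$ component features are centered.

Let $\kappa_+$ be the larger of $\|\sum W_\tau\otimes W_\tau\|$ and $\|\sum K_\tau\otimes K_\tau\|$, with sums over $0<|\tau|\le\bar\tau$. The mesh of the net ensures that $(\kappa_0/\kappa_+)^\ell\to1$. For large $Y$,

$$\Lambda:=nL\kappa_+/Y\ge\Lambda_0.$$

Given its predecessors, the $i$th entry of an admissible sequence has a fixed number $n_i\ge\theta n$ of possible values. Put $D=\prod_in_i$ and $\omega=D(L\kappa_0/Y)^\ell$. Our parameter choices give

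$$\Lambda^{2\ell}\le CY^{2/5}\omega^2,\qquad \Lambda^\ell\ge Y^2,\qquad\theta\Lambda\ge\Lambda_0^{9/10}>1.\tag{8}$$

### A.2. Shapes

A *walk* is an admissible sequence together with a pair $(s_i,t_i)\in\Pi$ for each $i$. Expanding (5), a walk contributes the matrix $W_{\boldsymbol\tau}$, two end vectors $e(\cdot)$, and factors

$$e(y_p)^Te(y_{p'})=\mathrm I\{y_p=y_{p'}\}-1/Y.$$

There is one such factor for each *link*, meaning the pair of positions $p=(a_i,t_i)$ and $p'=(a_{i+1},s_{i+1})$.

We expand three quantities:

- $h^TSh$ is a sum over one walk, with $u=2$ end factors of size $O(Y^{-1/2})$.
- $(h^TSh)^2$ is a sum over two walks, with $u=4$ such factors.
- $\|S\|_F^2$ is a sum over two walks, with $u=0$. Two extra links join their first positions and their last positions.

After expansion in the coordinates of $\mathbb R^d$, the coefficient of each term is bounded by $C$ times the product of the norms $\|W_{\boldsymbol\tau}\|$ of its walks.

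Group the positions used by a term into *classes*, the connected components under links. Form a bipartite multigraph $\mathcal H$ whose vertices are the used blocks and the classes. Each used position is an edge between its block and its class.

Each walk becomes a walk of length $2\ell$ in $\mathcal H$. It is non-backtracking, because $s_i\ne t_i$ and $a_i\ne a_{i+1}$. The *shape* of the term is the isomorphism type of $\mathcal H$ together with these walks. Let $k$ be its number of blocks and $\chi$ its number of vertices minus its number of edges. Put $g=3-\chi\ge1$.

Call a vertex *special* if it is an endpoint of a walk or has degree at least three. All other vertices have degree two. There are at most four endpoints, and $\sum(\deg-2)=-2\chi$. Hence there are at most $2g+2$ special vertices. They are joined by at most $3g$ *segments*, meaning paths or loops with non-special interiors.

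A walk traverses segments in full. It traverses each at most $\lceil\ell/r\rceil=O(1)$ times, because a block occurs at most once per window. A shape is determined by the endpoints and lengths of its segments, and by the $O(g)$ oriented segments that its walks follow. Since $g=O(\ell)$, there are at most $\ell^{Cg}$ shapes with a given $g$.

### A.3. The Contribution of One Shape

Fix a shape and the identities of its blocks. We claim that the absolute expectations of the corresponding terms sum to at most

$$C^g\,L^{6g}\,Y^{\chi-u/2}\,(L\kappa_+/Y)^k,\tag{9}$$

and that the factor $L^{6g}$ can be omitted if all degrees are at most three.

Given the hidden states, the expectation factors over classes. For a class with $j$ positions, choose a spanning tree of links, bound the other links by one, and integrate out leaves successively. This bounds its factor by $((\beta+1)/Y)^{j-1}$, apart from end factors. We use this bound for special classes, whose degrees sum to at most $6g$.

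A non-special class consists of two positions $p,p'$ linked $\mu$ times, where $\mu$ is the number of traversals of its segment. Its conditional expectation is exactly

$$Y^{-1}\big(\alpha_\mu+\alpha'_\mu\,\phi(x_p)^T\Gamma_Y\phi(x_{p'})\big),$$

where

$$\alpha_\mu=(1-1/Y)^\mu+(Y-1)(-1/Y)^\mu,\qquad \alpha'_\mu=(1-1/Y)^\mu-(-1/Y)^\mu.$$

We have $|\alpha_\mu|,|\alpha'_\mu|\le1$ and $\alpha_1=0$.

The *core* of a segment consists of its non-special blocks that have two non-special neighbors. Suppose a core has $j\ge1$ blocks, with lags $\boldsymbol\tau$ read along the segment. Put $\psi=(1,\Gamma_Y^{1/2}\phi)$. Within a block,

$$\mathbb E[\psi(x_s)\psi(x_t)^T]=\operatorname{diag}(1,K_{t-s}).$$

Fix the states in all non-core blocks and average over the core. The product of the $j+1$ adjacent class factors becomes

$$Y^{-j-1}\,\psi^T\operatorname{diag}\big(\alpha_\mu^{j+1},(\alpha'_\mu)^{j+1}K_{\boldsymbol\tau}\big)\psi',$$

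with bounded vectors $\psi,\psi'$.

Each traversal of the core also contributes at most $\|W_{\boldsymbol\tau}\|\le1$ to the coefficient. Apart from its power of $Y$, the core thus contributes at most $C\|W_{\boldsymbol\tau}\|\|K_{\boldsymbol\tau}\|$ if $\mu=1$, and at most $C\|W_{\boldsymbol\tau}\|^2$ if $\mu\ge2$. Inequality (4) applies equally to $W$. With Cauchy–Schwarz, it bounds the sum over $\boldsymbol\tau$ by $C\kappa_+^j$. Each $\boldsymbol\tau$ has $L^j$ placements.

Only $O(g)$ blocks lie outside the cores, and only $O(g)$ classes are not adjacent to a core. Every used position in a block is paired in $\Pi$ with another one. A block of degree at most three therefore has at most $CL$ placements. The blocks of higher degree together have at most $(CL)^{6g}$ placements.

Finally, the classes contribute the total power $Y^{-\sum(\deg-1)}=Y^{\chi-k}$. Since $\kappa_+$ is bounded below, this proves (9).

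### A.4. Proof of Lemma 1

There are at most $n^k$ choices of blocks. Hence all terms with a given $\chi$ and at most $k$ blocks contribute at most

$$(\log Y)^{Cg}\,Y^{\chi-u/2}\Lambda^k.\tag{10}$$

These bounds decrease geometrically as $\chi$ decreases.

*The first moment.* For $h^TSh$, we have $\chi=1$ exactly when all blocks are distinct. There are $D(1-O(\ell^2/n))$ such sequences, and each contributes $h^T(\mathbb EG_a)^\ell h=(L\kappa_0/Y)^\ell$. By (10) and (8), the remaining terms contribute $Y^{-1+o(1)}\Lambda^\ell=o(\omega)$.

*The second moment.* For $(h^TSh)^2$, we have $\chi=2$ exactly when all $2\ell$ blocks are distinct. These terms contribute $(1+o(1))\omega^2$. The rest contribute $Y^{-1+o(1)}\Lambda^{2\ell}=o(\omega^2)$. Thus $h^TSh/\omega\to1$ in probability.

*The Frobenius norm.* Now $\mathcal H$ is connected, and the two walks have the same endpoints. By (10) and (8), the terms with $\chi\le-1$ or $k\le\ell$ contribute $o(\omega^2)$. In any remaining term, neither walk covers $\mathcal H$.

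If $\mathcal H$ were a tree, the two non-backtracking walks would coincide and cover it. So $\mathcal H$ has exactly one cycle. A walk that is not a path would contain that cycle and every leaf, and would again cover $\mathcal H$. Both walks are therefore paths. They share an initial part, take opposite arcs of the cycle, and share a final part. All degrees are at most three.

There are $O(1)$ such shapes with $j$ shared initial blocks and $j'$ shared final blocks. Each has $k=2\ell-j-j'$ and at most $D^2(\theta n)^{-j-j'}$ choices of blocks. By (9), their total contribution is at most

$$CD^2(L\kappa_+/Y)^{2\ell}\sum_{j,j'\ge0}(\theta\Lambda)^{-j-j'}\le C\omega^2.\qquad\blacksquare$$

## B. Proof of Theorem 1

Let $Q_Y=YBB^T\operatorname{diag}(\pi)$, so that $Q_Y\to Q$.

**Lemma 2.** *Fix features $f,g,h$ and lags $1\le\tau,\tau'\le X$. The batch average of $f(y_{k-\tau})h(y_k)g(y_{k+\tau'})$ has variance at most $C\|f\|^2\|g\|^2\|h\|^2/N$. Moreover, $T=T_{\tau,\tau'}(f,g)$ satisfies*

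$$\mathbb E\|T\|^2\le C\|f\|^2\|g\|^2,$$

$$\mathbb E\big|BT-Q_Y\big[((P^*)^\tau Bf)\circ(P^{\tau'}Bg)\big]\big|^2\le C\|f\|^2\|g\|^2/N.\tag{11}$$

*Proof.* Given the states, the law of $j$ distinct observations is at most $\beta^j$ times the uniform law. This bounds the second moment and the conditional mean of each summand. Covariances of non-overlapping summands decay geometrically, which gives the variance bound. Taking $h(v)=Y[B]_{iv}$ gives (11).

Next, expand $\|T\|^2$ as $Y/N'^2$ times a sum over $k,k'$, in which each term contains $\mathrm I\{y_k=y_{k'}\}$. By Cauchy–Schwarz, each of the $O(N)$ terms with $|k-k'|\le2X$ has expectation at most $C\|f\|^2\|g\|^2$. Every other term involves six distinct observations and has expectation at most $C\|f\|^2\|g\|^2/Y$. Since $N'\asymp Y$, the bound follows. ∎

**Parts (a) and (b).** Given the data, $h^TSz$ is centered Gaussian with standard deviation $|S^Th|\ge|h^TSh|$. Also, $|Sz|=O_P(\omega)$. By Lemma 1, the ratio $|h^TSz|/|Sz|$ is bounded away from zero in probability. Hence so is $Y^{-1/2}|U^Tf|$ for some candidate $f$. For a centered feature,

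$$[Bf]_i=\phi(i)^T\Gamma_Y^{1/2}\,Y^{-1/2}U^Tf,$$

so the same holds for $|Bf|$.

The score of $f$ is the average of $g(y_k)f(y_{k+1})$ over the second batch, where $g=T_{1,1}(\mathbb 1,f)$ comes from the first. By Lemma 2, it equals

$$(PBf)^T\operatorname{diag}(\pi)Q_Y(PBf)$$

up to an error of expected size $O(N^{-1/2})$. The maximum error over the polylogarithmically many candidates is therefore $o_P(N^{-1/4})$.

The displayed form is comparable to $|Bf|^2$, because $P$ is invertible and $\Gamma\succ0$. Under the null model, Lemma 2 still applies and $Bf=0$ for every centered feature. This proves (a) and (b).

**Part (c).** For a non-constant $v\in\mathbb R^X$, let $V_0=\operatorname{span}\{\mathbb 1,v\}$. Let $V_{j+1}$ be spanned by $V_j$ and the vectors

$$Q\big[((P^*)^\tau v')\circ(P^{\tau'}v'')\big],\qquad v',v''\in V_j,\quad 1\le\tau,\tau'\le X.$$

Suppose that $V_{j+1}=V_j=V$. By Cayley–Hamilton and invertibility, $I$ is a linear combination of $P,\dots,P^X$, and likewise for $P^*$. So the displayed vectors also lie in $V$ when $\tau$ or $\tau'$ is zero.

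It follows first that $QV\subseteq V$, and hence $Q^{-1}V=V$. It then follows that $V$ is closed under $P$, $P^*$ and elementwise products. A subalgebra of $\mathbb R^X$ containing $\mathbb 1$ consists of the functions that are constant on the cells of a partition. This partition has at least two cells and is lumpable for $P$, $P^*$ and $Q$. Assumption 3 gives $V=\mathbb R^X$.

The dimension thus grows at each step until it reaches $X$, so $V_{X-2}=\mathbb R^X$.

By (b), with probability arbitrarily close to one, $v=B\hat f$ lies in a fixed compact set of non-constant vectors. By Lemma 2, all listed features have norm $O_P(1)$, and their responses are within $o_P(1)$ of the vectors generated above. Those vectors depend continuously on $v$ and span $\mathbb R^X$. By compactness, the $X$th singular value of $O$ is bounded away from zero in probability.

Since $\zeta$ is Gaussian, the entries of $O^T\zeta$ are bounded away from zero and from each other in probability. On compact sets of such $(O,\zeta)$, the operations of Step 4 are uniformly Lipschitz near the true moments. By Lemma 2, these moments are estimated with error $O_P(N^{-1/2})$. This proves (c). ∎

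## C. Second-Moment Bounds

Given $\xi=(\xi_v)$, the likelihood ratio against the null model is

$$\mathcal L_\xi=\mathbb E_x\prod_k\big(1+b_{y_k}^T\phi(x_k)\big).$$

Write $\mathcal L=\mathbb E_\xi\mathcal L_\xi$. For two sensors, define their *overlap* $\rho$ and its rescaling $R$ by

$$\rho=\frac1Y\sum_v\xi_v(\xi'_v-\bar\xi')^T,\qquad R=\Gamma^{1/2}\rho\,\Gamma^{1/2}.$$

With $x,x'$ independent copies of the chain,

$$\mathbb E_0[\mathcal L_\xi\mathcal L_{\xi'}]=\Psi(R):=\mathbb E_{x,x'}\prod_{k=1}^N\big(1+\phi(x_k)^TR\phi(x'_k)\big).\tag{12}$$

**Lemma 3.** *Let $c\kappa\le\Lambda_1<1$, and let $\xi,\xi'$ be independent draws of the sensor. There are $\iota,C_0>0$ depending only on $d$ and $\Lambda_1$, and there is $t_0>0$, such that for large $Y$*

$$\mathbb E\Big[\mathrm I\{\|\rho\|_F\le t_0\}\max_{z\in\mathbb C,\ |z|\le1+\iota}|\Psi(zR)|\Big]\le C_0,\qquad \Pr[\|\rho\|_F>t_0]\le e^{-\Omega(Y)}.$$

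*Proof.* Choose $\iota>0$ with $(1+\iota)^2\Lambda_1\le1-3\iota$. The transfer matrix of (12) is an analytic perturbation of the primitive matrix $P\otimes P$. For small complex $R$, its dominant eigenvalue $\lambda(R)$ is therefore simple and analytic, and

$$\Psi(R)=(1+O(\|R\|))\lambda(R)^N+O(\vartheta^N)$$

for some $\vartheta<1$. Comparing Taylor coefficients with (12) and letting $N\to\infty$ gives

$$\log\lambda(R)=\sum_{\tau\ge1}\operatorname{tr}(R^TA_\tau RA_\tau^T)+O(\|R\|^3).$$

The quadratic term equals $\frac12\operatorname{tr}(\rho^T\mathcal K(\rho))$. For $t_0$ small and $\|\rho\|_F\le t_0$, we thus obtain

$$\max_{|z|\le1+\iota}|\Psi(zR)|\le3\exp\big((1-2\iota)Y\|\rho\|_F^2/2\big).$$

Fix $\xi'\in\mathcal G$ and a matrix $Z$ with $\|Z\|_F=1$. Before $\xi$ is conditioned on $\mathcal G$, the variable $Y\operatorname{tr}(Z^T\rho)$ is a sum of independent, bounded, centered terms. Its variance is at most $(1+o(1))Y$. Bernstein's inequality and a finite net of matrices $Z$ give, after decreasing $t_0$,

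$$\Pr[\|\rho\|_F\ge t]\le C(d,\iota)e^{-(1-\iota)Yt^2/2},\qquad t\le t_0.\tag{13}$$

The conditioning costs at most a factor of two. Integrating against this tail bound proves the lemma. ∎

**Proof of Theorem 3.** For a set $J$ of times, put

$$\mathcal L_J=\mathbb E_{\xi,x}\prod_{k\in J}b_{y_k}^T\phi(x_k).$$

Under the null model, this function is centered in each coordinate belonging to $J$. The projection of $\mathcal L$ onto statistics of order at most $\delta Y$ is therefore $\sum_{|J|\le\delta Y}\mathcal L_J$. Its squared norm is the expected sum of the coefficients of $z^j$, $j\le\delta Y$, in $\Psi(zR)$.

On $\{\|\rho\|_F\le t_0\}$, Cauchy's estimate and Lemma 3 bound the contribution by $C_0\sum_j(1+\iota)^{-j}$. On the complement, the contribution is at most

$$e^{-\Omega(Y)}\sum_{j\le\delta Y}\binom NjC^j,$$

which tends to zero for small $\delta$. Cauchy–Schwarz, applied to $Z-\mathbb E_0Z$, finishes the proof. ∎

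**Proof of Proposition 1.** For independent windows, (12) is replaced by the $N$th power of the same expression with $w$ factors. That expression is nonnegative and has no linear term. Its quadratic terms total at most $\binom w2\|R\|_F^2$. Since $\rho$ is bounded, its higher terms total at most $\frac w2\|R\|_F^2$ when $\|\Gamma\|$ is small. Hence

$$\mathbb E_0\mathcal L^2\le\mathbb E\exp\big(Nw^2\|\Gamma\|^2\|\rho\|_F^2/2\big).$$

For uniform signs, Hoeffding's inequality gives (13) for every $t$ and every $\iota>0$. So $\mathbb E_0\mathcal L^2$ is bounded. By Cauchy–Schwarz, events of vanishing null probability also have vanishing probability under the HMM. ∎

## D. Proof of Theorem 2

We show that a symbol's vector $\xi_v$ cannot be reconstructed on the limiting tree, and then transfer this to the finite model.

In D.1–D.3, $o(1)$ refers to $\varepsilon\to0$. Since $\kappa$ is a positive multiple of $\varepsilon^4$, the hypothesis gives $c\le C\varepsilon^{-4}$. All estimates depend only on this bound, on $\phi$ and $\Gamma_0$, and on an upper bound for $\sum_\tau\|A_\tau\|$.

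Replacing $P$ by $P_t$ replaces $A$ by $(1-t)A$, which does not increase $\kappa$, by (4). The estimates are therefore uniform in $c$ and $t$. Put $M=\varepsilon^{-1/4}$ and $\nu=\nu_\varepsilon$, so that $|\xi|\le2M$.

### D.1. The Tree

The root is a symbol vertex with label $\xi\sim\nu$. A symbol with label $\xi$ has a Poisson($c$) number of time vertices as children. Their states are independent with probabilities $\pi_i(1+\xi^T\Gamma^{1/2}\phi(i))$.

From each such child, run the chain in both directions along a new line of time vertices. Every other vertex on this line, if its state is $i$, has one symbol child with label law $(1+\xi^T\Gamma^{1/2}\phi(i))\nu(d\xi)$. The construction then repeats.

Let $m^{(k)}$ be the conditional mean of the root label, given the tree and all labels at distance greater than $k$. By backward martingale convergence, $m^{(k)}\to m$ almost surely and in $L^2$. Put $s=\mathbb E[mm^T]\preceq I$.

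**Lemma 4.** *If $\varepsilon$ is sufficiently small and $c\kappa<1$, then $s=0$.*

All conditional means below are limits of this kind. The recursions between them hold at finite depth by Bayes' rule, and pass to the limit by continuity.

### D.2. Combining Information Along a Line

A conditional mean $p$ of $\phi(x)$ determines the posterior $\pi_i(1+p^T\phi(i))$. Two conditionally independent sources with means $p,p'$ combine to give

$$\frac{p+p'+\sum_i\pi_i\phi(i)\,(p^T\phi(i))\,(p'^T\phi(i))}{1+p^Tp'}=p+p'+O(|p||p'|),\tag{14}$$

provided one of them is small. Conditional independence and $\min_i\pi_i>0$ also give

$$\mathbb E[|p|^2|p'|^2]\le C\,\mathbb E|p|^2\,\mathbb E|p'|^2.\tag{15}$$

Index a line so that time $0$ is adjacent to its parent symbol. For $\tau\ne0$, the subtree attached through the symbol at time $\tau$ gives a conditional mean $z_\tau$ of $\phi(x_\tau)$. It is distributed as $\Gamma^{1/2}m$. Put $\Sigma=\Gamma^{1/2}s\Gamma^{1/2}$.

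We have $|z_\tau|\le CM\varepsilon$. Given the states on the line, the $z_\tau$ are independent. By Bayes' rule, their conditional densities relative to their marginal law are $1+z^T\phi(x_\tau)$. In particular, $\mathbb E[z_\tau\mid x]=\Sigma\phi(x_\tau)$.

Let $p_\tau$ be the conditional mean of $\phi(x_\tau)$ from the information strictly to its right. By (14) and the Markov property,

$$p_0=A\big(p_1+z_1+O(|p_1||z_1|)\big)=\sum_{\tau\ge1}A^\tau\big(z_\tau+O(|p_\tau||z_\tau|)\big).$$

All $p_\tau$ are bounded and have the same law. It follows that $|p_0|\le CM\varepsilon$ and $\mathbb E|p_0|^2\le C\|\Sigma\|$. By (15), the sum of the remainders then has $L^2$ norm $O(\|\Sigma\|)$. The same holds on the left.

Let $u$ be the conditional mean of $\phi(x_0)$ from both sides, and put $\tilde u=\sum_{\tau\ne0}A_\tau z_\tau$. One more use of (14) and (15) gives $\mathbb E|u-\tilde u|^2=O(\|\Sigma\|^2)$. Moreover,

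$$\mathbb E[u\tilde u^T]=\mathbb E[\phi(x_0)\tilde u^T]=\sum_{\tau\ne0}A_\tau\Sigma A_\tau^T,$$

and $\mathbb E[\tilde u\tilde u^T]$ equals the same sum up to $O(\|\Sigma\|^2)$. Expanding $(u-\tilde u)(u-\tilde u)^T$ shows that $\mathbb E[uu^T]$ does too. Since $c\varepsilon^6=O(\varepsilon^2)$,

$$J:=c\,\Gamma^{1/2}\mathbb E[uu^T]\Gamma^{1/2}=c\,\mathcal K(s)+O(\varepsilon^2\|s\|^2).\tag{16}$$

In particular, $\|J\|\le C$.

### D.3. Combining Information at a Symbol

We claim that

$$\|s-J(I+J)^{-1}\|\le o(1)\|J\|^2.\tag{17}$$

Let $\mu$ be the marginal law of $w=\Gamma^{1/2}u$. It is centered, is supported on $|w|\le C\varepsilon$, and satisfies $c\int ww^Td\mu=J$.

Given the root label $\xi$, the vectors $w_j$ from its lines form a Poisson process with intensity $c(1+\xi^Tw)\mu(dw)$. The posterior of $\xi$ is proportional to $\prod_j(1+\xi^Tw_j)\,\nu(d\xi)$.

Give the points independent uniform arrival times in $[0,1]$. Let $m_t$, $V_t$ and $T_t$ be the posterior mean, covariance and third central moment tensor at time $t$. Put $s_t=\mathbb E[m_tm_t^T]=I-\mathbb EV_t$, so that $s_1=s$.

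We use the following result of Brascamp & Lieb (1976, Theorem 5.1). Reweighting a Gaussian law by a log-concave function does not increase any absolute central moment, of order at least one, of a linear functional. Our posterior has this form, so $V_t$ and $T_t$ are uniformly bounded.

*A global estimate.* The log-likelihood at time $t$ is

$$\xi^T\sum_jw_j-\tfrac12\xi^T\Big(\sum_jw_jw_j^T\Big)\xi+O\Big(M^3\varepsilon\sum_j|w_j|^2\Big).$$

Given the true label $\xi$, the sum $\sum w_j$ has mean $tJ\xi$ and covariance at most $2J$, so it is $O_P(1)$. The sum $\sum w_jw_j^T$ has conditional mean $tJ+o(1)$ and conditional variance $O(\varepsilon^2)$.

Since $M\to\infty$ and $M^3\varepsilon\to0$, the posterior moments approach those of a Gaussian with covariance $(I+tJ)^{-1}$. Boundedness of $V_t$ and $T_t$ then gives

$$s=J(I+J)^{-1}+o(1),\qquad\sup_t\mathbb E\|T_t\|^2=o(1).\tag{18}$$

*An estimate near zero.* In the observation filtration, points arrive at rate $c(1+m_t^Tw)\mu(dw)$. The posterior is constant between arrivals, because the total rate does not depend on $\xi$. An arrival at $w$ causes the jumps

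$$\Delta m=\frac{Vw}{1+m^Tw},\qquad\Delta V=\frac{T[w]}{1+m^Tw}-\Delta m\,\Delta m^T.$$

Since $m_t$ is a martingale,

$$\dot s_t=c\,\mathbb E\int\frac{V_tww^TV_t}{1+m_t^Tw}\,\mu(dw),\tag{19}$$

and so $\|s_t\|\le C\|J\|$.

Because $\mu$ is centered, the first parts of the jumps of $V$ sum to a martingale. By (18), its second moment is $o(1)\|J\|$. The second parts sum in norm to at most $C\sum|w_j|^2$, whose second moment is $O(\|J\|^2+\varepsilon^2\|J\|)$. Therefore

$$\mathbb E\|V_t-I\|^2\le o(1)\|J\|+C\|J\|^2.\tag{20}$$

In (19), expand $(1+m_t^Tw)^{-1}=1-m_t^Tw+O(|m_t|^2|w|^2)$. The last term contributes $O(\varepsilon^2\|J\|^2)$. The middle term would contribute zero if $V_t$ were $I$, since $\mathbb Em_t=0$. Its contribution is thus at most

$$C\varepsilon\|J\|\;\mathbb E\big[|m_t|\,\|V_t-I\|\big]=O(\varepsilon\|J\|^2).$$

The first term contributes

$$\mathbb E[V_tJV_t]=J-s_tJ-Js_t+\mathbb E[(V_t-I)J(V_t-I)].$$

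By (20), we obtain first $s_t=tJ+O(\|J\|^2)$. Substituting this back and integrating gives

$$s=J-J^2+o(1)\|J\|^2+O(\|J\|^3).\tag{21}$$

Let $\delta_\varepsilon\to0$ bound the first error in (18). Use (21) when $\|J\|\le\delta_\varepsilon^{1/3}$, and (18) otherwise. This proves (17).

*Proof of Lemma 4.* Since $0\preceq J\preceq CI$, diagonalizing $J$ gives a constant $c_1>0$ with

$$\|J(I+J)^{-1}\|_F\le\|J\|_F-c_1\|J\|_F^2.$$

For small $\varepsilon$, (17) then yields $\|s\|_F\le\|J\|_F-\frac{c_1}2\|J\|_F^2$. On the other hand, (16) and $c\kappa<1$ yield $\|J\|_F\le\|s\|_F+C\varepsilon^2\|s\|_F^2$. Together these give $(c_1/2-C\varepsilon^2)\|J\|_F^2\le0$. Hence $J=0$ and $s=0$. ∎

### D.4. Returning to the Finite Model

Now fix $\varepsilon$ and let $Y\to\infty$. Form the graph in which each time $j$ is adjacent to $j\pm1$ and to the symbol $y_j$. Label times by their states and symbols by their vectors $\xi_v$.

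For fixed $k$, the labeled ball of radius $k+1$ around symbol $1$ converges in law to that of the tree. Indeed, given $(\xi,x)$, the emissions are independent, and time $j$ emits $v$ with probability

$$\big(1+\xi_v^T\Gamma^{1/2}\phi(x_j)+o(1)\big)/Y.$$

The empirical law of the $\xi_v$ converges to $\nu$. The empirical law of state windows of any fixed length converges to the stationary law. A breadth-first exploration therefore has the stated Poisson limits. It visits $O_P(1)$ vertices, so it closes a cycle or meets an end of the record with probability $o(1)$.

Condition on $y$ and on all labels outside the ball of radius $k$. The conditional density of the inner labels differs from the tree posterior only through $\mathcal G$ and $\bar\xi$. With probability $1-o(1)$, no change of the inner labels violates $\mathcal G$.

Any such change moves $\bar\xi$ by $\Delta=O_P(1/Y)$. It changes the log-likelihood of the outer emissions by

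$$-\Delta^T\Gamma^{1/2}\sum_{j=1}^N\frac{\phi(x_j)}{1+b_{y_j}^T\phi(x_j)}+O_P(1/Y).$$

Given $(\xi,x)$, the summands are independent and bounded, with means $\phi(x_j)$. The sum is therefore $O_P(\sqrt N)$, and the change is $o_P(1)$ uniformly over the inner labels. In the inner factors, $\bar\xi=o(1)$ can be dropped. The conditional mean of $\xi_1$ thus converges in law to $m^{(k)}$.

By exchangeability, symbol $2$ lies outside the ball with probability $1-o(1)$. The tower property gives

$$\limsup_{Y\to\infty}\mathbb E\big(\mathbb E[\xi_1^T\xi_2\mid y]\big)^2\le4M^2\,\mathbb E|m^{(k)}|^2.$$

By Lemma 4, the right side tends to zero as $k\to\infty$.

Let $\Xi$ be the matrix with rows $\xi_v^T$, and let $\Xi'$ be an independent draw from its posterior. By exchangeability again,

$$\mathbb E\|\Xi^T\Xi'/Y\|_F^2=\mathbb E\big\|\mathbb E[\Xi\Xi^T/Y\mid y]\big\|_F^2\longrightarrow0.\tag{22}$$

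**Part (b).** For a centered $f$, we have $[Bf]_i=\phi(i)^T\Gamma^{1/2}\Xi^Tf/Y$. If $\|f\|=1$, then

$$\mathbb E\big[|\Xi^Tf/Y|^2\mid y\big]\le\big\|\mathbb E[\Xi\Xi^T/Y\mid y]\big\|_F,$$

and (22) applies.

**Part (a).** Let $\Omega$ be the set of records for which two independent posterior draws satisfy $\|\rho\|_F\le t_0$ with probability at least $1/2$. Since $\rho=\Xi^T\Xi'/Y+o(1)$, (22) gives $\Pr[\Omega]\to1$. On $\Omega$,

$$\mathcal L^2\le2\,\mathbb E_{\xi,\xi'}\big[\mathcal L_\xi\mathcal L_{\xi'}\mathrm I\{\|\rho\|_F\le t_0\}\big].$$

Lemma 3 now gives $\mathbb E_0[\mathcal L^2\mathrm I_\Omega]\le2C_0$. By Cauchy–Schwarz, every sequence of events $\mathcal E$ satisfies

$$\Pr[\mathcal E]\le\sqrt{2C_0\Pr\nolimits_0[\mathcal E]}+o(1).\tag{23}$$

This also holds with independent randomization, and proves (a).

**Part (c).** Inequality (23) holds for every $P_t$ with the same $C_0$. The determinants $\det P_t=(1-t)^d\det P$ are distinct, so no two of these matrices are relabelings of each other.

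Suppose an estimator is consistent at $j$ values of $t$. The events that it falls in sufficiently small neighborhoods of these $j$ matrices, up to relabeling, are disjoint. By (23), each has null probability at least $1/(2C_0)-o(1)$. Hence $j\le2C_0$. ∎
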